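\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\hR}{\widehat R}
\newcommand{\hM}{\widehat M}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spn}{span}

\title{Connectivity Is Necessary and Sufficient for Implicit Rank Minimization in Generic Complex Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bai, Zhao and Zhang observed that an overparameterized matrix factorization, trained from small initialization, finds a completion of minimum rank when the observed entries are connected, and generally does not otherwise. We prove this dichotomy over the complex numbers, for every observation pattern and almost all observed values. The training is deterministic. It is gradient flow on the squared loss, with an arbitrarily small weight decay that follows a generic schedule and is eventually switched off. On a connected pattern, the vanishing-initialization limit exists and is an exact completion of minimum rank. On a disconnected pattern, its rank is at least the sum of the minimum ranks of the components, whereas the optimum is their maximum. No incoherence, random sampling or assumption on the trajectory is needed. The proof shows that the local minimizers at each rank stay bounded and cannot miss an available exact fit, and that connectivity lets the trajectory reach them. Over the reals, we show that for almost all data the unregularized loss has no spurious second-order stationary point at width $2r-1$ or more, where $r$ is the generic completion rank.
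\end{abstract}

\section{Introduction}

A matrix factorization $W=AB$ of full width can fit a partially observed matrix in many ways, so the completion it returns is chosen by the training dynamics. From small initialization the rank of $W$ tends to grow one step at a time \cite{arora,llz}. This suggests that training minimizes rank. A greedy process has no evident reason to solve a nonconvex problem exactly, however, and the known guarantees rely on restricted isometry or on random sampling of an incoherent matrix.

Bai, Zhao and Zhang \cite{bzz} proposed a much weaker, combinatorial criterion. In their experiments, connected observations led to the lowest rank and disconnected observations generally did not. They explained this by a traversal of invariant manifolds $\Omega_0\subset\Omega_1\subset\cdots$ of increasing rank. Their transition theorem assumes that each visited critical point is second-order stationary within its manifold, and that its residual has a simple top singular value. Their minimum-rank theorem assumes that the trajectory attains an optimum on every $\Omega_k$ and that the limit exists. Connectivity is a hypothesis of neither theorem, and they left open why it should lead to minimum rank.

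We answer this question for complex matrices with generic observed values. Our contributions are as follows.

(i) \textbf{Minimum rank if and only if connected.} We prove the dichotomy for every pattern, whatever its minimum rank (Theorem~\ref{thm:main}). As a consequence, training recovers a generic $d\times d$ matrix of rank $s$ from any $2sd-s^2$ entries that determine it uniquely, without being told $s$ (Corollary~\ref{cor:count}).

(ii) \textbf{The whole traversal.} On a connected pattern the trajectory visits a local minimizer at each rank $1,\dots,r$, where $r$ is the minimum rank (Theorem~\ref{thm:traversal}). Second-order stationarity, spectral gaps, alignment and boundedness are proved rather than assumed.

(iii) \textbf{The landscape at each rank.} We describe the second-order stationary points at every width over $\C$ (Theorem~\ref{thm:landscape}), and give a real counterpart that loses a factor less than two in the width (Theorem~\ref{thm:real}).

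Our setting differs from that of \cite{bzz} in three ways: the field is $\C$, a null set of data is excluded, and the flow carries a small, temporary, generic weight decay. We do not prove the dichotomy for the unmodified real flow.

\section{Related works}

\paragraph{Implicit rank minimization.}
Gunasekar et al.\ \cite{gunasekar} conjectured a bias toward small nuclear norm, and later work argued for rank instead \cite{arora,razin,llz}. Li, Luo and Lyu \cite{llz} related gradient flow to greedy low-rank learning, with conditions on the trajectory in the later phases. Our treatment of a single escape follows their idea of tracking the dominant unstable direction. Low-rank recovery from small initialization is known under restricted isometry \cite{lmz,stoger,jin}. For completion it is known for incoherent positive semidefinite matrices under random sampling, with a polylogarithmic factor more entries than parameters \cite{kim,ma}. These results concern oversampled low-rank data. Ours concerns arbitrary patterns with generic values, and includes the sample size at which a low-rank matrix first becomes identifiable.

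\paragraph{Landscapes and completion rank.}
General-purpose guarantees for factorized problems with $n$ measurements need width of order $\sqrt n$ and a generic cost or generic measurements \cite{bvb,cifuentes}; see \cite{mcrae} for a recent account. The generic completion rank was studied in \cite{ktt,bbs}. Bernstein, Blekherman and Sinn \cite{bbs} showed that generic real data have a completion whose rank is at most the degeneracy of the pattern, and at most $2r-1$. Theorem~\ref{thm:real} is a landscape version of these existence results. Qi, Micha{\l}ek and Lim \cite{qml} proved that best low-rank approximations almost always exist over $\C$, and Liu \cite{liu} used complex weights to exclude spurious minima in shallow quadratic networks. We need control of all second-order stationary points, including those below the width at which the data can be fitted.

\paragraph{Dynamical tools.}
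Perturbing a gradient field between its critical levels goes back to Smale \cite{smale}. Our perturbations are far more restricted, since they only rescale individual rows and columns of the factors. We handle them with accessibility arguments from control theory \cite{sj,sontag}.

\section{Preliminaries}

\paragraph{Matrix completion problem.}
Let $E\subset[d_1]\times[d_2]$ be the set of observed positions, and assume that it meets every row and column. The observation graph $G$ is the bipartite graph on the $N=d_1+d_2$ rows and columns with edge set $E$. The data are $M\in\C^E$, identified with a matrix that vanishes off $E$. A completion is a matrix $W$ with $W_E=M$. A statement holds for \emph{generic} $M$ if it holds outside a closed semialgebraic set of measure zero. The minimum rank of a completion is the same for all generic $M$ \cite{ktt,bbs}, and we denote it by $r=r(G)$. It is the least $k$ for which the map $F$ below is a submersion at some point.

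\paragraph{Matrix factorization model.}
At width $k$ the parameters are $A\in\C^{d_1\times k}$ and $B\in\C^{k\times d_2}$. We write
\[
Z=\begin{bmatrix}A\\B^*\end{bmatrix},\qquad X=ZZ^*,\qquad W=AB,\qquad y=F(Z)=W_E .
\]
Thus $W$ is the upper right block of $X$. The trained model has full width $d=\min(d_1,d_2)$. The invariant manifold $\Omega_k$ of \cite{bzz}, on which the rows of $Z$ lie in a fixed $k$-dimensional space, is an isometric copy of the width-$k$ model.

\paragraph{Loss function.}
Let $|\cdot|$ be the Frobenius norm and $\langle\cdot,\cdot\rangle$ its real inner product. Put
\[
R=y-M,\qquad \hR=\begin{bmatrix}0&R\\R^*&0\end{bmatrix},\qquad
f_\lambda(Z)=\frac12|R|^2+\frac\lambda2|Z|^2 ,
\]
so that $\nabla f_\lambda=(\hR+\lambda I)Z$. A \emph{second-order stationary point} (SOSP) is a critical point with positive semidefinite Hessian.

\paragraph{Training dynamics.}
Each row of $Z$ has its own decay rate, which depends on the current value of the objective:
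\begin{equation}\label{eq:flow}
\dot Z=\Lambda Z,\qquad \Lambda=-\hR-\lambda I-\diag\xi\big(f_\lambda(Z)\big).
\end{equation}
At the first time that $f_\lambda\le\kappa\lambda$, where $\kappa$ is a constant, the decay is switched off. Training then continues with the plain gradient flow $\dot Z=-\hR Z$. We write $W_\infty(Z_0)$ for the limit of $W$ from the initial point $Z_0$.

\begin{definition}[\textbf{Admissible Schedules}]
Fix $M$ and $\lambda>0$. At width $d$, the polynomial $f_\lambda$ has finitely many critical values. Choose any compact interval of positive length, called a window, strictly between each two consecutive ones. Choose any $\eta\in(0,\lambda)$ such that $\eta|Z|\le\frac12|\nabla f_\lambda(Z)|$ whenever $f_\lambda(Z)$ lies in a window; this is possible by compactness. The set $\cS$ of admissible schedules consists of the smooth maps $\xi:\R\to(-\eta,\eta)^N$ that vanish outside the windows. It carries the $C^\infty$ topology.
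\end{definition}

All decay rates lie in $(0,2\lambda)$. Along \eqref{eq:flow} we have $\dot f_\lambda\le-\frac12|\nabla f_\lambda|^2$, so the flow never climbs a barrier. The schedule acts diagonally, so the rows of one component of $G$ are never mixed with those of another.

\section{Connectivity decides implicit regularization}

\begin{theorem}[\textbf{Minimum Rank if and only if Connected}]\label{thm:main}
(Proof in Appendix~\ref{app:main}.) Let $E$ be any pattern and let $M\in\C^E$ be generic. For every sufficiently large $\kappa$ there is $\lambda_0>0$ such that the following hold for $0<\lambda\le\lambda_0$.

(i) \textbf{Connected case.} If $G$ is connected, then for an open and dense set of $\xi\in\cS$ and almost every $Z_0$, the limit $\widehat W=\lim_{\alpha\to0}W_\infty(\alpha Z_0)$ exists, does not depend on $Z_0$, and satisfies
\[
\widehat W\in\operatorname{argmin}\{\rank W: W_E=M\}.
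\]

(ii) \textbf{Disconnected case.} Suppose that $G$ has components $G_1,\dots,G_m$ with $m\ge2$. Let $\xi\in\cS$ be arbitrary and let $Z_0$ be standard complex Gaussian. Then $W_\infty(\alpha Z_0)$ exists almost surely and is bounded uniformly in $\alpha$. Every subsequential limit in distribution $\widehat W$ as $\alpha\to0$ satisfies, almost surely,
\[
\rank\widehat W\ \ge\ \sum_p r(G_p)\ >\ \max_p r(G_p)=r(G).
\]
\end{theorem}

Consider the three patterns used as examples in \cite{bzz}, with $\bullet$ observed:
\[
\begin{bmatrix}\bullet&\bullet&\star\\ \bullet&\star&\star\\ \star&\star&\bullet\end{bmatrix},\qquad
\begin{bmatrix}\bullet&\bullet&\star\\ \bullet&\bullet&\star\\ \star&\star&\bullet\end{bmatrix},\qquad
\begin{bmatrix}\bullet&\bullet&\star\\ \bullet&\bullet&\star\\ \bullet&\star&\bullet\end{bmatrix}.
\]
Their minimum ranks are $1,2,2$. The learned ranks are at least $2$, exactly $3$ and exactly $2$, so only the third is optimal, as in the experiments there. The gap can be much larger. Observing $d/2$ diagonal blocks of size $2\times2$ gives learned rank $d$. Adding $d/2-1$ entries that connect the blocks lowers it to $2$.

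\begin{corollary}[\textbf{Recovery at the Parameter Count}]\label{cor:count}
Suppose that $|E|=s(d_1+d_2-s)$ with $1\le s\le d$, and that the entries in $E$ determine a generic complex rank-$s$ matrix up to finitely many choices. For almost every rank-$s$ target, the limit in Theorem~\ref{thm:main}(i) is a rank-$s$ completion. It equals the target whenever that completion is unique.
\end{corollary}

\begin{proof}
The rank-$s$ matrices form a variety of dimension $|E|$, and restriction to $E$ has generically finite fibers. It is therefore a local diffeomorphism almost everywhere. Hence $r=s$, and almost every target gives generic data. If $G$ were disconnected, rescaling the factors of one component by $(t,t^{-1})$ would give infinitely many completions.
\end{proof}

\section{Theoretical analysis of the landscape and the dynamics}

\subsection{The landscape on each invariant manifold}

Call a local minimizer \emph{Morse--Bott} if the nearby critical points form a manifold whose tangent spaces are the kernels of the Hessian. Singular values are listed in decreasing order, with $\sigma_{d+1}=0$.

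\begin{theorem}[\textbf{Landscape at Every Width}]\label{thm:landscape}
(Proof in Appendix~\ref{app:landscape}.) For generic $M\in\C^E$ there are $C,c>0$ such that, for all sufficiently small $\lambda>0$, every SOSP $Z$ of $f_\lambda$ at any width $0\le k\le d$ has the following properties.

(i) $|Z|\le C$.

(ii) $Z$ is a Morse--Bott local minimizer.

(iii) If $k<r$, then $\rank Z=k$ and $\sigma_j(R)\ge\sigma_{j+1}(R)+c$ for $1\le j\le r-k$.

(iv) If $k\ge r$, then $f_\lambda(Z)\le C\lambda$.

\noindent Moreover, $F$ is a submersion at every exact solution of $F(Z)=M$.
\end{theorem}

By part (iv), the trajectory need not find the best approximation at each rank, as assumed in \cite{bzz}. Any local minimizer at rank $r$ will do. Part (i) excludes minimizers that escape to infinity as $\lambda\to0$.

\begin{remark}
Parts (i) and (iv) fail over $\R$. Take $M_{11}=M_{12}=M_{21}=1$ and $k=r=1$. On the boundary of the region $a_1>0>b_1$ we have $f_\lambda\ge1$, while the minimum over the region tends to $1/2$ as $\lambda\to0$. This gives spurious local minimizers of unbounded norm, and they persist when $M$ is perturbed.
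\end{remark}

The degeneracy $\delta(G)$ is the largest minimum degree of a subgraph of $G$.

\begin{theorem}[\textbf{Real Landscape}]\label{thm:real}
(Proof in Appendix~\ref{app:real}.) For generic $M\in\R^E$, every real SOSP of $f_0$ at width $k\ge\delta(G)$ has zero loss. Moreover $\delta(G)\le2r-1$.
\end{theorem}

A real completion of generic real data has rank at least $r$. So in the setting of \cite{bzz}, a traversal that stops at an SOSP of each $\Omega_k$ ends at less than twice the minimum rank.

\subsection{Characterization of training dynamics}

The matrix $\Lambda$ depends on $Z$ only through $X$, so \eqref{eq:flow} induces the flow
\begin{equation}\label{eq:X}
\dot X=\Lambda X+X\Lambda .
\end{equation}
A \emph{plateau of level} $k\le r$ is a matrix $P=ZZ^*$, where $Z$ is an SOSP of $f_\lambda$ at width $k$. For small $\lambda$ it has rank $k$. This follows from Theorem~\ref{thm:landscape}(iii) if $k<r$. If $k=r$ it follows from (iv), because generic data are at positive distance from the image of $F$ at width $r-1$.

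\begin{theorem}[\textbf{Traversal of All Levels}]\label{thm:traversal}
(Proof in Appendix~\ref{app:steer}.) Let $G$ be connected, $M\in\C^E$ generic and $\lambda>0$ small. For an open and dense set of $\xi\in\cS$ there are plateaus $P_0=0,P_1,\dots,P_r$ and solutions $\Gamma_1,\dots,\Gamma_r$ of \eqref{eq:X} such that:

(i) $P_k$ and $\Gamma_k(t)$ have rank $k$, and $\Gamma_k$ runs from $P_{k-1}$ at $t=-\infty$ to $P_k$ at $t=+\infty$.

(ii) For almost every $Z_0$ and every sequence $\alpha_n\to0$, there are times $t_{k,n}$ such that the solutions $X^n$ starting at $\alpha_n^2Z_0Z_0^*$ satisfy $X^n(t_{k,n}+t)\to\Gamma_k(t)$ locally uniformly in $t$.
\end{theorem}

\begin{proof}[Proof sketch]
We follow $X$ together with its dominant subspaces of each dimension up to $r$. These record directions that are still too small to affect the loss. If they reach a plateau aligned with the top singular directions of the residual, then exactly one new direction escapes. The next stage can fail in two ways: it can end at a saddle of its own rank, or it can arrive misaligned. Both failures occupy null sets. The limiting trajectory is deterministic, though, so the randomness of $Z_0$ does not help to avoid them.

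Connectivity enters here. Lie brackets of the row decays with the gradient field produce a multiple of $e_ve_w^\top$ for each edge $vw$, and brackets along paths produce one for every pair of vertices. Arbitrarily small changes of the schedule therefore move the trajectory off the null sets.
\end{proof}

\begin{remark}
On a disconnected graph the same brackets give only block-diagonal matrices. The factors of different components keep independent, uniformly random orientations, which is why their ranks add.
\end{remark}

\section{Conclusion and future work}

For generic complex data, connectivity is exactly the condition under which the dynamics \eqref{eq:flow} minimize rank from vanishing initialization. The landscape makes every local minimizer at the minimum rank nearly exact, and connectivity makes the trajectory reach one.

The results are qualitative and give no bounds on $\lambda_0$ or on the required initialization scale. They do not cover oversampled low-rank data, which lie in the excluded null set. We also do not know whether the constant schedule $\xi=0$ belongs to the good set for almost all data.

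\appendix
\section{Proofs of Theoretical Results}

We use the following standard facts.
\begin{itemize}
\item[(F1)] A semialgebraic set with empty interior has closure of measure zero. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on an open set is analytic on a dense open subset \cite{bcr}.
\item[(F2)] If $Z(M,\lambda)$ is semialgebraic on $O\times(0,1)$ with $O$ open, there are integers $p\ge1$ and $a$ such that $\tau^aZ(M,\tau^p)$ extends analytically to $O'\times(-\tau_0,\tau_0)$, for some nonempty open $O'\subset O$ and $\tau_0>0$. This is Puiseux's theorem with parameters \cite{pawlucki}.
\item[(F3)] At any width $k\le d$, every solution of \eqref{eq:flow} converges to a critical point of $f_\lambda$, and almost every solution converges to an SOSP. The same holds over $\R$ when $M$ is real. Indeed, solutions are bounded and $f_\lambda$ decreases to a critical value, so they eventually follow the gradient flow of a polynomial. Convergence then follows from {\L}ojasiewicz's theorem \cite{loj}, and avoidance of strict saddles from the center-stable manifold theorem \cite{shub,lee}.
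\end{itemize}

\subsection{Families of Stationary Points}

Let $J$ be the differential of $F$ at $Z$, and let $\top$ denote the real adjoint. Let $K$ be left multiplication by $\hR+\lambda I$. Then $J^\top R=\hR Z$ and $\langle\hR\zeta,\zeta\rangle=2\langle R,F(\zeta)\rangle$, and the Hessian is $H=J^\top J+K$. Write $H[\zeta]=\langle H\zeta,\zeta\rangle$.

Over $\C$, let $\zeta\mapsto\zeta^\sharp$ be the map $(A,B)\mapsto(iA,iB)$. Since $J\zeta^\sharp=iJ\zeta$ and $F(\zeta^\sharp)=-F(\zeta)$,
\begin{equation}\label{eq:sharp}
H[\zeta]+H[\zeta^\sharp]=2|J\zeta|^2+2\lambda|\zeta|^2 .
\end{equation}

Suppose that a semialgebraic property of SOSPs does not hold for generic $M$. By (F1) there is then a smooth family $Z(M)$ of counterexamples on a nonempty open set $O$. After shrinking $O$, the ranks of $J$, $K$, $R$ and the support of $R$ are constant. We call this a \emph{regular family}, and write $\partial Z$, $\partial y$ for differentials with respect to $M$.

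\begin{lemma}\label{lem:family}
Fix $\lambda\ge0$ and a regular family of SOSPs, over $\R$ or $\C$. At each $M_0\in O$:

(a) $H\,\partial Z=J^\top$ and $\ker H=\ker J\cap\ker K$. The map $\partial y$ is symmetric and has image $\im J$.

(b) Let $\mathcal Z=\{(Z',M):K(M)Z'=0\}$ and $\Phi(Z',M)=(F(Z'),R(M))$. Near $(Z(M_0),M_0)$, the map $\Phi$ has constant rank on $\mathcal Z$ and takes its values in $\{(y(M),R(M)):M\in O\}$.

(c) $Z(M_0)$ is a Morse--Bott local minimizer.
\end{lemma}

\begin{proof}
(a) Differentiating $\nabla f_\lambda=0$ gives $H\,\partial Z=J^\top$. Hence $J=\partial Z^\top H$ vanishes on $\ker H$, which gives the formula for $\ker H$. Also $\partial y=J\,\partial Z=\partial Z^\top H\,\partial Z$ is symmetric. Since $H\succeq0$, its kernel is $\ker(H\,\partial Z)=\ker J^\top$, so its image is $\im J$.

(b) We adapt the Lagrangian proof of projective biduality \cite{gkz}. The set $\mathcal Z$ is a vector bundle over $O$. On it, the form
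\[
\langle R,dF\rangle=\langle\hR Z',dZ'\rangle=-\lambda\langle Z',dZ'\rangle
\]
is closed. So the differential of $\Phi$ has isotropic image for the symplectic form $d\langle R,dy\rangle$, and its rank is at most $\dim_\R O$. On the section $Z'=Z(M)$ we have $y-R=M$, so this rank is attained. The claim follows from the constant rank theorem.

(c) The fiber of $\Phi$ through $(Z(M_0),M_0)$ is a manifold, and by (a) its tangent space contains $\ker H\times\{0\}$. Its points satisfy $F(Z')=y(M_0)$ and $K(M_0)Z'=0$, so they are critical for the data $M_0$. The critical set thus contains a manifold tangent to $\ker H$. By the implicit function theorem it is locally contained in a manifold of the same dimension, so the two agree. The Hessian is positive definite in the normal directions.
\end{proof}

\subsection{The Complex Landscape}\label{app:landscape}

\begin{lemma}\label{lem:finite}
For generic $M\in\C^E$, every SOSP of $f_0$ at width $k$ has the following properties: $J$ has the largest rank attained at this width, $\rank R\ge r-k$, and the nonzero singular values of $R$ are distinct.
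\end{lemma}

\begin{proof}
It suffices to show that every regular family has a member with all three properties. By Lemma~\ref{lem:family}(a) we may shrink $O$ so that $\Sigma=y(O)$ is a manifold with tangent spaces $\im J$.

\emph{Rank of $J$.} If $J\zeta=0$, then \eqref{eq:sharp} and $H\succeq0$ give $H\zeta=0$. Hence $\ker J\subset\ker K$. The differential of the projection $(Z',M)\mapsto Z'$ on $\mathcal Z$ therefore has image containing $\ker J+\im\partial Z$. This is the whole parameter space, because $J(\im\partial Z)=\im J$. By Lemma~\ref{lem:family}(b), $F$ maps a full neighborhood of $Z(M_0)$ into $\Sigma$. So the differential of $F$ has rank at most $\rank J$ on an open set, and hence everywhere.

\emph{Rank of $R$.} Since $J^\top R=0$, the map $M\mapsto(y,R)$ is an immersion into the normal bundle of $\Sigma$. The dimensions agree, so its image is open. In particular $\nu=\rank R$ is the largest rank of a matrix in the linear space $\mathcal N=\ker J^\top$.

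If $\nu>0$, choose $R_1\in\mathcal N$, a column $a$ and a row $b$ with $a^*R_1b^*\ne0$. Appending $a$ to $A$ and $b$ to $B$ replaces $\mathcal N$ by
\[
\{R_2\in\mathcal N: a^*R_2=0,\ R_2b^*=0\}.
\]
No such $R_2$ has rank $\nu$. Otherwise a Schur complement would give $\rank(R_2+tR_1)>\nu$ for small $t\ne0$, as in \cite{flanders}. After at most $\nu$ such steps the space is zero, so $F$ is a submersion at some point of width $k+\nu$. Hence $r\le k+\nu$.

\emph{Singular values.} Let $\Delta$ be a real diagonal matrix near $I$. At $(\Delta^{-1}A,B)$, the map $F$ has value $\Delta^{-1}y\in\Sigma$ and its differential has image $\Delta^{-1}\im J$. So $(\Delta^{-1}y,\Delta R)$ lies in the normal bundle, and $\Delta R$ is the residual of a member of the family. The discriminant of the $\nu$ largest squared singular values of $\Delta R$ is a polynomial in $\Delta$. It is not identically zero: put $t,t^2,\dots,t^\nu$ on $\nu$ independent rows and $0$ elsewhere, with $t$ small. It is therefore nonzero for some $\Delta$ near $I$.
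\end{proof}

\begin{lemma}[\textbf{No Escape to Infinity}]\label{lem:bounded}
For generic $M\in\C^E$, the SOSPs of $f_\lambda$ at width $k$ stay bounded as $\lambda\downarrow0$.
\end{lemma}

\begin{proof}
At a critical point $\lambda|Z|^2=-2\langle R,y\rangle$, so $|y|\le|M|$ and $\lambda|Z|^2\le|M|^2/2$. The SOSPs thus form a nonempty compact set. Select one of largest norm, $Z(M,\lambda)$, semialgebraically. Its norm has a limit in $[0,\infty]$ as $\lambda\downarrow0$.

Suppose that this limit is infinite on an open set. By (F2), on a smaller open set and with $\lambda=\tau^p$,
\[
Z=\tau^{-a}\Theta(M,\tau),\qquad a\ge1,\qquad \Theta\text{ analytic},\qquad \Theta_0:=\Theta(M,0)\ne0 .
\]
The critical value $\varphi(M,\tau)=f_\lambda(Z)$ is bounded and has at most a pole at $\tau=0$, so it is analytic. Put $q=p-2a$. Because $Z$ is critical,
\[
\partial_\tau\varphi=\tfrac p2\,\tau^{q-1}|\Theta|^2,\qquad \nabla_M\varphi=-R .
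\]
The first identity gives $q\ge1$. Together they give $\partial_\tau y=-\nabla_M\partial_\tau\varphi=O(\tau^{q-1})$.

Let $\zeta=\tau\partial_\tau Z=\tau^{-a}(-a\Theta_0+O(\tau))$. Then $J\zeta=\tau\partial_\tau y=O(\tau^q)$. Differentiating $\nabla f_\lambda=0$ in $\tau$ gives $H\zeta=-p\lambda Z$. Hence
\[
H[\zeta]=pa\,\tau^q|\Theta_0|^2+O(\tau^{q+1}),\qquad \lambda|\zeta|^2=a^2\tau^q|\Theta_0|^2+O(\tau^{q+1}).
\]
By \eqref{eq:sharp}, $H[\zeta^\sharp]=-aq\,\tau^q|\Theta_0|^2+O(\tau^{q+1})$. This is negative for small $\tau$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
Part (i) is Lemma~\ref{lem:bounded}. The pairs $(M,\lambda)$ for which (ii) fails form a semialgebraic set. By Lemma~\ref{lem:family}(c), each slice with $\lambda$ fixed has empty interior. So for generic $M$ only finitely many $\lambda$ are exceptional, which proves (ii).

As $\lambda\to0$, the SOSPs of $f_\lambda$ approach the compact set of SOSPs of $f_0$ with norm at most $C$. Lemma~\ref{lem:finite} applies on that set. For $k<r$, compactness gives the gaps in (iii). Suppose that $Zu=0$ for a unit vector $u$, and let $w$ be a unit bottom eigenvector of $\hR$. Then $\zeta=wu^*$ has $J\zeta=0$ and $H[\zeta]=\lambda-\sigma_1(R)<0$. Hence $\rank Z=k$.

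For $k\ge r$, the map $J^\top$ is uniformly injective near the same compact set. So $J^\top R=-\lambda Z$ gives $|R|=O(\lambda)$, and (iv) follows after enlarging $C$. Exact solutions are SOSPs of $f_0$, which gives the last assertion.
\end{proof}

\subsection{The Real Landscape}\label{app:real}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Suppose that there is a regular family of SOSPs whose residuals have support $E'\ne\emptyset$. Some vertex $v$ has between $1$ and $k$ neighbors in $E'$. Row $v$ of $\hR Z=0$ is a nontrivial linear relation among the rows of $Z$ at these neighbors. So some unit vector $u\in\R^k$ is orthogonal to all of them. Put $\zeta=e_vu^\top$ and $h=J\zeta$. Then $F(\zeta)=0$, and $h$ vanishes on $E'$.

For $e\notin E'$ we have $y_e=M_e$ throughout the family. Since $\partial y$ is symmetric, $\partial y\,h=h$. The vector $\zeta'=\partial Z\,h$ thus satisfies $J\zeta'=h$ and $H\zeta'=J^\top h$. Therefore
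\[
H[\zeta-\zeta']=|h|^2-2|h|^2+|h|^2=0 .
\]
As $H\succeq0$, we get $0=H(\zeta-\zeta')=\hR\zeta$. This is false, since column $v$ of $\hR$ is nonzero.

For the last claim we repeat the count in \cite{bbs}. A subgraph with minimum degree $\delta(G)$ on $n'$ vertices has at least $\delta(G)n'/2$ edges. Its generic complex data are fitted by $rn'$ parameters with a scaling symmetry. Hence $\delta(G)n'/2<rn'$.
\end{proof}

\subsection{Transition to the Next Level}

From now on $M\in\C^E$ is generic and $\lambda<c$ is small. A solution of \eqref{eq:X} has the form $X(t)=g(t)X(0)g(t)^*$, where $\dot g=\Lambda g$ and $g(0)=I$. In particular its rank is constant. We let the flow carry a subspace $V\subset\C^N$ to $g(t)V$.

Let $P$ be a plateau of level $k<r$ and let $U=\im P$. Then $\Lambda(P)$ vanishes on $U$. By Theorem~\ref{thm:landscape}(iii), its $r-k$ largest eigenvalues $\mu_1>\dots>\mu_{r-k}$ are simple and positive. Let $w_j\in U^\perp$ be corresponding unit eigenvectors, and put
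\[
\omega_j=w_1\wedge\dots\wedge w_j,\qquad V_{k+j}(P)=U\oplus\spn(w_1,\dots,w_j).
\]

A \emph{state of level} $k\le r$ is a tuple $(X,V_{k+1},\dots,V_r)$, where $X\succeq0$ has rank $k$, $V_l\supset\im X$ and $\dim V_l=l$. For $k=r$ it is just $X$. The state is \emph{good} if, as $t\to\infty$, the flow carries it to $(P,V_{k+1}(P),\dots,V_r(P))$ for some plateau $P$ of level $k$.

A sequence $X^n\succeq0$ has \emph{dominant $l$-plane} $V$ if $\wedge^lX^n/\tr\wedge^lX^n$ tends to the orthogonal projector onto the line $\wedge^lV$. If $g_n\to g$ with $g$ invertible, then $g_nX^ng_n^*$ has dominant plane $gV$. We say that matrices $X^n$ of rank at least $r$ \emph{converge to a state} if $X^n\to X$ with dominant planes $V_{k+1},\dots,V_r$. This convergence is preserved by the flow over finite times.

\begin{lemma}\label{lem:linear}
Let $D_0$ be Hermitian with simple top eigenvalue $\mu$, unit eigenvector $\omega$ and spectral gap $\gamma$. Let $D(t)=D_0+\Xi(t)$, and let $\Psi(t,s)$ be the propagator of $\dot v=Dv$.

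(a) If $\dot\Pi=D\Pi+\Pi D^*$ with $0\ne\Pi\succeq0$, then $\rho=1-\omega^*\Pi\omega/\tr\Pi$ satisfies $\dot\rho\le-2\gamma\rho(1-\rho)+4\|\Xi\|$.

(b) If $\Xi$ is integrable at $+\infty$, then $e^{-\mu(t-s)}\Psi(t,s)\to\omega u^*$ as $t\to\infty$. If it is integrable at $-\infty$, the same matrix tends to $v\omega^*$ as $s\to-\infty$. The vectors $u=u(s)$ and $v=v(t)$ are nonzero.
\end{lemma}

\begin{proof}
For (a), differentiate and use $\mu-\tr(D_0\Pi)/\tr\Pi\ge\gamma\rho$. Part (b) is a case of Levinson's classical asymptotics. The normalized propagator is bounded by Gronwall's inequality. Since $e^{(D_0-\mu)t}\to\omega\omega^*$, Duhamel's formula and dominated convergence give limits of the stated form. On a tail where $\int\|\Xi\|$ is small, the limit is close to $\omega\omega^*$. Propagators over finite intervals are invertible, so the limit is always nonzero.
\end{proof}

\paragraph{Stability within a level.}
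On the manifold of positive semidefinite matrices of rank $k$, the flow \eqref{eq:X} is the quotient of the width-$k$ flow by the unitary group. Near a plateau $P$ the schedule vanishes, and by Theorem~\ref{thm:landscape}(ii) the equilibria form a normally attracting manifold of plateaus. Consider a curve of rank $k$ near $P$ that solves \eqref{eq:X} up to an error $e(t)$. In adapted normal and tangential coordinates $(x_\perp,x_\parallel)$,
\[
\tfrac{d}{dt}|x_\perp|\le-c'|x_\perp|+C'|e|,\qquad |\dot x_\parallel|\le C'(|x_\perp|+|e|).
\]
Here and below $c',C'$ are positive constants that depend on $P$. Integration gives
\begin{equation}\label{eq:stable}
|X(t)-P|\le C'\Big(|X(s)-P|+\int_s^t|e|\Big).
\end{equation}
If $e=0$, the curve converges exponentially to a nearby plateau.

\paragraph{Coordinates across levels.}
Let $k<r$. For Hermitian $X$ near $P$, use blocks for $U\oplus U^\perp$ and set
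\[
S=X_{21}X_{11}^{-1},\qquad L=[-S\ \ I],\qquad Y=LXL^*,\qquad D=\Lambda_{22}-S\Lambda_{12}.
\]
For $k=0$ this means $L=I$, $Y=X$ and $D=\Lambda$. The upper block of $XL^*$ is $0$ and its lower block is $Y$. It follows that
\begin{equation}\label{eq:Y}
\dot Y=DY+YD^*,\qquad D=\Lambda(P)|_{U^\perp}+O(|X-P|).
\end{equation}
When $Y=0$, a direct computation gives $\dot L+L\Lambda=DL$. So if $V$ is carried by the flow, then $LV$ is carried by $\dot v=Dv$. For $j\le r-k$, Lemma~\ref{lem:linear} applies to the $j$th exterior power of this system, with $\omega=\omega_j$. We write $\rho_j$ for the corresponding quantity in part (a).

We need one more observation. Suppose that $X^n\to X$ near $P$ and $\rank Y\le1$. Then for $1\le j\le r-k$,
\begin{equation}\label{eq:planes}
X^n\text{ has dominant $(k+j)$-plane }L^{-1}V'\iff Y^n\text{ has dominant $j$-plane }V'.
\end{equation}
Indeed, $X=Q\diag(X_{11},Y)Q^*$ with $Q=\left[\begin{smallmatrix}I&0\\S&I\end{smallmatrix}\right]$, and $Q(U\oplus V')=L^{-1}V'$. The $(k+j)$th exterior power of $\diag(X^n_{11},Y^n)$ is the direct sum of the blocks $\wedge^{k-i}X_{11}^n\otimes\wedge^{j+i}Y^n$ for $i\ge0$. Those with $i\ge1$ are negligible compared with the first, because the second eigenvalue of $Y^n$ tends to zero.

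\begin{lemma}\label{lem:good}
Let $1\le k\le r$. Almost every $X$ of rank $k$ converges to a plateau $P$ of level $k$. For such an $X$ and $k<l\le r$, almost every $l$-plane containing $\im X$ is carried to $V_l(P)$. Being good is an open condition on the state and the schedule, and the limit plateau of a good state depends continuously on both.
\end{lemma}

\begin{proof}
The first claim is (F3). The convergence is exponential, so Lemma~\ref{lem:linear}(b) applies from a large time $s$ on. With $j=l-k$, it gives the required limit unless $\wedge^j(LV_l(s))$ is orthogonal to a fixed nonzero vector. Decomposable vectors span the exterior power, so this excludes a proper algebraic set of planes.

For openness, run a good state until it is close to its limit. Nearby states under nearby schedules are then close to it as well. By \eqref{eq:stable} their matrices stay close to $P$ and converge to a nearby plateau $P'$. By Lemma~\ref{lem:linear}(a) the $\rho_j$ stay small. Applying that inequality at $P'$, where $\Xi(t)\to0$, shows that the planes converge to $V_l(P')$.
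\end{proof}

\begin{lemma}[\textbf{Passage through a Plateau}]\label{lem:passage}
For each plateau $P$ of level $k<r$ there is a trajectory $\Gamma_P$ of states of level $k+1$ whose matrix tends to $P$ as $t\to-\infty$. With a suitable local choice of time origin, $\Gamma_P(0)$ depends continuously on $P$. It has the following property. If $X^n(0)$ converges to a good state with limit plateau $P$, then $X^n(t_n)$ converges to the state $\Gamma_P(0)$ for suitable times $t_n$. For $P=0$, the same conclusion holds when $X^n(0)=\alpha_n^2Z_0Z_0^*$ and $\alpha_n\to0$, for almost every $Z_0$.
\end{lemma}

\begin{proof}
\emph{Construction.} The linearization of \eqref{eq:X} at $P$ preserves the tangent space of the rank-$k$ manifold and has nonpositive spectrum there. On the quotient it acts by \eqref{eq:Y} with $D=\Lambda(P)|_{U^\perp}$. So its top eigenvalue is $2\mu_1$. This eigenvalue is simple, and its eigenvector has $Y$-component $w_1w_1^*$.

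Choose $\beta\in(0,2\mu_1)$ larger than all other eigenvalues. By the strong unstable manifold theorem \cite{shub}, the backward orbits with $|X(t)-P|=O(e^{\beta t})$ form a curve through $P$ tangent to that eigenvector, and this curve depends continuously on $P$. Exactly one of its two branches has $\tr Y>0$ near $P$. Take that branch, and let time $0$ be the first time at which $\tr Y=\varepsilon$, for a small constant $\varepsilon$.

Let $\Psi$ be the propagator of $D$ along this branch. By Lemma~\ref{lem:linear}(b), the limits
\[
V'_j=\lim_{s\to-\infty}\Psi(0,s)\spn(w_1,\dots,w_j),\qquad 1\le j\le r-k,
\]
exist. They are nested, and they are continuous in $P$ because the convergence is locally uniform. We have $Y(0)=\Psi(0,s)Y(s)\Psi(0,s)^*$, and $Y(s)/\tr Y(s)\to w_1w_1^*$ by tangency. So $Y(0)$ is positive semidefinite with image $V_1'$, and the branch has rank $k+1$. Complete it to a state by $V_{k+j}=L^{-1}V'_j$ for $j\ge2$.

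\emph{Entrance.} Convergence to a state persists over finite times. So for $s_n\to\infty$ slowly enough, $X^n(s_n)$ converges to $(P,V_{k+1}(P),\dots,V_r(P))$. The same holds in the initial case if $Z_0^*w_1,\dots,Z_0^*w_r$ are linearly independent. Indeed, the propagators up to a fixed time $s$ then tend to $e^{s\Lambda(0)}$, and $\omega_j^*\big(\wedge^j(Z_0Z_0^*)\big)\omega_j>0$. In both cases \eqref{eq:planes} gives $\rho_j\to0$ at time $s_n$, where $\rho_j$ now refers to $\wedge^jY^n$.

\emph{Exit.} Put $x=\tr Y^n$, which is positive because $\rank X^n\ge r$. Fix a small $\varepsilon_1<1/2$, and consider the times $t\ge s_n$ up to which $|X^n-P|\le\varepsilon_1$ and all $\rho_j\le\varepsilon_1$. At these times \eqref{eq:Y} gives $\beta x\le\dot x\le C'x$.

The map $X\mapsto X-\diag(0,Y)$ is a smooth retraction onto the invariant rank-$k$ manifold. The image of $X^n$ therefore solves \eqref{eq:X} up to an error $O(x)$, whose integral is $O(x(t))$. By \eqref{eq:stable} and Lemma~\ref{lem:linear}(a),
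\[
|X^n(t)-P|+\max_j\rho_j(t)\le o(1)+C'x(t).
\]
If $\varepsilon$ is small compared with $\varepsilon_1$, these bounds persist until the time $t_n$ at which $x=\varepsilon$. Since $x(s_n)\to0$, we have $t_n-s_n\to\infty$.

Every subsequential limit of $X^n(t_n+t)$ is a backward orbit with $0<\tr Y(t)\le\varepsilon e^{\beta t}$, $\tr Y(0)=\varepsilon$ and $|X(t)-P|=O(e^{\beta t})$. It is thus the branch constructed above.

Finally, let $\Pi_j(s)$ be a subsequential limit of the trace-normalized matrices $\wedge^jY^n(t_n+s)$. Then $\omega_j^*\Pi_j(s)\omega_j\ge1/2$ for all $s\le0$, and $\Pi_j(0)$ is proportional to
\[
\big(\wedge^j\Psi(0,s)\big)\,\Pi_j(s)\,\big(\wedge^j\Psi(0,s)\big)^* .
\]
Let $s\to-\infty$. Lemma~\ref{lem:linear}(b) shows that $\Pi_j(0)$ is the projector onto $\wedge^jV_j'$. Now \eqref{eq:planes} completes the proof.
\end{proof}

\subsection{Connectivity}\label{app:steer}

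Let $G$ be connected, and define $\hM$ in the same way as $\hR$. Generically all observed entries are nonzero. We distinguish two cases.

If $G$ has a cycle, let $\mathbb G=\{g\in GL_N(\C):\det g>0\}$. Fix an edge $vw$ of the cycle. Generically, the product of the entries of $\hM$ along the rest of the cycle from $v$ to $w$ is not a real multiple of $\hM_{vw}$.

If $G$ is a tree, then $r=1$. Multiplying rows and columns by unit scalars is a symmetry of the flow, so we may assume that all observed entries are positive. In this case let $\mathbb G=\{g\in GL_N(\R):\det g>0\}$.

\begin{lemma}[\textbf{Steering by Weight Decay}]\label{lem:steer}
Fix $X_0\succeq0$, real in the tree case. On $[0,T]$ consider
\[
\dot g=-\big(\hR(gX_0g^*)+\lambda I+\diag u(t)\big)g,\qquad g(0)=I .
\]
Let $u_0:[0,T]\to\R^N$ be smooth. Let $u$ range over the controls in any $C^\infty$ neighborhood of $u_0$ that agree with $u_0$ near $0$ and $T$. Then the set of endpoints $g(T)$ has nonempty interior in $\mathbb G$.
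\end{lemma}

\begin{proof}
Solutions exist for all bounded controls, since $-\langle R,y\rangle\le|M|\tr X$ limits $\tr X$ to exponential growth. Let $b_0$ be the drift and let $b_v(g)=-e_ve_v^\top g$ be the control fields. In the Lie algebra that they generate, let $\mathcal I$ be the ideal generated by the control fields.

\emph{The ideal spans every tangent space.} The drift is the sum of $-\lambda g$ and the fields
\[
\hM_{vw}\,e_ve_w^\top g,\qquad -(gX_0g^*)_{vw}\,e_ve_w^\top g,
\]
over all oriented edges $vw$. Pulling back by $g\mapsto\diag(e^{s})g$ multiplies these three kinds of fields by $1$, $e^{s_w-s_v}$ and $e^{2s_w}$ respectively. So they are joint eigenvectors of the commuting operators $\operatorname{ad}b_v$. Each character $e^{s_w-s_v}$ is nontrivial and occurs once. A polynomial in these operators without constant term therefore isolates $\hM_{vw}e_ve_w^\top g$, and this field belongs to $\mathcal I$.

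Since $G$ is connected, brackets along simple paths give a nonzero multiple of $e_ve_w^\top g$ for all $v\ne w$. For a tree, these and the $b_v$ span $\mathfrak{gl}_N(\R)g$. Otherwise, the two paths around the chosen cycle give all complex multiples for one pair $v,w$, and further brackets give all of $\mathfrak{sl}_N(\C)g$. Together with the $b_v$, this spans $T_g\mathbb G$.

\emph{Some control has surjective endpoint differential.} We use the maximal-rank argument of \cite{sj,sontag}. Choose a horizon and a bounded control that maximize the rank of the endpoint differential. Let $g_*$ be the endpoint and $\mathcal T$ the image of the differential. Prolong the control by constant values for times $t_1,\dots,t_l$, and let $\phi$ be the resulting flow map. The new image contains $d\phi(\mathcal T)$. By variations just before the final time, it also contains every $b_v(\phi(g_*))$. Maximality gives $(\phi^*b_v)(g_*)\in\mathcal T$. Differentiating in the $t_i$ at zero gives $\mathcal I(g_*)\subset\mathcal T$, so the differential is onto.

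\emph{Such a control exists near $u_0$.} Fix finitely many variations with nonzero Jacobian determinant. When time is rescaled in the control and the variations, this determinant is analytic in the horizon. So it is nonzero for some horizon less than $T$, and it remains nonzero after prolonging to $T$. By bounded $L^1$ approximation, we may take the control $u_1$ and the variations smooth, with $u_1-u_0$ and the variations compactly supported in $(0,T)$. Along $u_0+s(u_1-u_0)$ the determinant is analytic in $s$ and nonzero at $s=1$. It is therefore nonzero for arbitrarily small $s$, and the inverse function theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traversal}]
Put $P_0=0$. Define $\Gamma_k=\Gamma_{P_{k-1}}$, and if its states are good, let $P_k$ be their limit plateau. Let $\cS_k$ be the set of schedules for which $\Gamma_1,\dots,\Gamma_k$ are good, with $\cS_0=\cS$. By Lemmas~\ref{lem:good} and~\ref{lem:passage} and induction, $\cS_k$ is open and $P_k$ is continuous on it. We show that $\cS_k$ is dense in $\cS_{k-1}$.

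Let $\xi\in\cS_{k-1}$. By (F3), $\Gamma_k$ crosses the window just below $f_\lambda(P_{k-1})$. Choose times $t_0<t_1<t_2$ at which it is in the interior of that window, and put $u_0(t)=\xi(f_\lambda(\Gamma_k(t)))$. Starting from $\Gamma_k(t_0)$, apply a control from Lemma~\ref{lem:steer} on $[t_0,t_1]$. On $[t_1,t_2]$ apply
\[
\chi(t)u_0(t)+(1-\chi(t))\,\xi\big(f_\lambda(X(t))\big),
\]
where $\chi$ is a fixed smooth cutoff, equal to $1$ near $t_1$ and to $0$ near $t_2$. The second step acts on $g$ by a fixed local diffeomorphism. So the attainable propagators from $t_0$ to $t_2$ have nonempty interior in $\mathbb G$.

For controls near $u_0$, the objective has negative derivative along the new curve. The control is therefore a smooth function of the objective. It defines a schedule $\tilde\xi$ that is $C^\infty$-close to $\xi$ and differs from it only at the levels traversed during $(t_0,t_2)$. The earlier stages are unchanged, and after $t_2$ the flow is that of $\xi$.

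Suppose that $G$ has a cycle. Then $\mathbb G$ acts transitively on the positive semidefinite matrices of rank $k$ and, for each $l$, on the pairs $(X,V_l)$. Indeed $GL_N(\C)$ does so, and unit scalars act trivially. By Lemma~\ref{lem:good}, almost every $g\in\mathbb G$ sends the state $\Gamma_k(t_0)$ to a good state. So we can choose $\tilde\xi\in\cS_k$.

Suppose that $G$ is a tree, so that $k=r=1$. By uniqueness $\Gamma_1$ is invariant under complex conjugation, so $\Gamma_1=zz^\top$ with $z$ real. By the Perron--Frobenius theorem we can take $w_1>0$, and hence $z>0$ at early times. Positivity persists, because $\dot z_v$ equals $\sum_w\hM_{vw}z_w$ plus a multiple of $z_v$. By (F3) over $\R$, we can choose $\tilde\xi$ so that $z$ converges to a real SOSP $z_\infty\ge0$. This point is nonzero, and the critical point equations and connectivity then give $z_\infty>0$. For complex $z$, taking entrywise absolute values does not increase $f_\lambda$, and this operation is smooth near $z_\infty$ and fixes it. So $z_\infty$ is also a complex SOSP, and $\tilde\xi\in\cS_1$.

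Thus $\cS_r$ is open and dense. For $\xi\in\cS_r$, part (i) holds by construction, and part (ii) follows by applying Lemma~\ref{lem:passage} $r$ times.
\end{proof}

\subsection{Minimum Rank}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa>C$, with $C$ from Theorem~\ref{thm:landscape}.

\emph{The final stage.} The map $F$ is a submersion at all exact solutions. By compactness there are $c_1,\varepsilon_2>0$ such that $|J^\top h|\ge c_1|h|$ for all $h$, whenever $|Z|\le\sqrt{2\kappa}+1$ and $|R|\le\varepsilon_2$. In this region the plain gradient flow satisfies
\[
\tfrac d{dt}|R|=-|\dot Z|^2/|R|\le-c_1|\dot Z|\le-c_1^2|R| .
\]
At the switch, $|Z|\le\sqrt{2\kappa}$ and $|R|\le\sqrt{2\kappa\lambda}$. For small $\lambda$ the remaining path has length at most $|R|/c_1<1$, so it stays in the region and converges to an exact solution. The convergence is uniformly exponential. Hence the final completion is a continuous function of $X$ at the switch.

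\emph{Connected case.} Let $\xi\in\cS_r$. For small $\lambda$, Theorem~\ref{thm:landscape} gives
\[
f_\lambda(P_r)\le C\lambda<\kappa\lambda<c^2/2\le f_\lambda(P_{r-1}).
\]
So $\Gamma_r$ crosses the level $\kappa\lambda$ exactly once, at a matrix $X_*$ of rank $r$. By Theorem~\ref{thm:traversal}(ii) and monotonicity of the objective, the value of $X$ at the switch tends to $X_*$ as $\alpha\to0$. Hence $W_\infty(\alpha Z_0)$ tends to the completion reached by the plain flow from $X_*$. That flow preserves the rank of $X$, so this completion has rank at most $r$, which is the minimum.

\emph{Disconnected case.} By (F3) and Theorem~\ref{thm:landscape}(iv) at width $d$, the switch occurs almost surely. The final factors are then exact solutions of norm at most $\sqrt{2\kappa}+1$. Pass to a subsequence along which they converge in distribution.

Let $(A_p,B_p)$ be the rows of $A$ and columns of $B$ belonging to $G_p$. For unitary $Q_1,\dots,Q_m$, the substitution $(A_p,B_p)\mapsto(A_pQ_p,Q_p^{-1}B_p)$ commutes with training and preserves the Gaussian law. It therefore preserves the limit law. So it suffices to prove the bound for a fixed exact solution and independent Haar-distributed $Q_p$.

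Put $r_p=r(G_p)$. Generically $\rank A_pB_p\ge r_p$, so we can select $r_p$ rows $A_p'$ and $r_p$ columns $B_p'$ with $A_p'B_p'$ invertible. The determinant of the block matrix
\[
\big[A_p'Q_pQ_q^{-1}B_q'\big]_{p,q}
\]
is a minor of $W$ of order $\sum_pr_p$, and it is holomorphic on $GL_d(\C)^m$. Since $\sum_pr_p\le d$, there are disjoint blocks of coordinates of sizes $r_p$. Choose $Q_p$ to map the $p$th block onto $\im B_p'$ and the remaining coordinates onto $\ker A_p'$. The matrix is then block diagonal and invertible, so the determinant is not identically zero. Such a holomorphic function is nonzero almost everywhere on $U(d)^m$. Hence $\rank\widehat W\ge\sum_pr_p$ almost surely.

Finally, stacking factorizations of the components at a common width shows that $r(G)=\max_pr_p$. Every $r_p$ is at least $1$ and $m\ge2$, so the inequality is strict.
\end{proof}

\end{document}
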